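# Chaotic quadrature beyond superefficiency: the critical speed of weighted averages along Chebyshev orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chebyshev maps used as random-number generators are superefficient, with error of order $1/N$, for special integrands. We ask how much further the error can fall when the maps are unchanged, the initial condition may be chosen, and the $N$ observations are averaged with the fixed window $\exp(-1/(t(1-t)))$. In every dimension $s$ we construct a set of initial conditions of Hausdorff dimension $s$ whose orbits integrate all functions of mixed smoothness $r$ with error $N^{-r}$ up to logarithms, for all integers $r\ge1$ at once. No quadrature rule has a better exponent. Thus an equidistributed chaotic orbit can show the faster-than-polynomial convergence commonly used to recognize quasiperiodic motion. We also find where the improvement stops. For the polynomials of degree at most $K$, with $K\ge1$ fixed, the initial conditions giving error $O(\exp(-\alpha N^{1/3}))$ form a set whose dimension tends to $s$ as $\alpha\to0$ and to $0$ as $\alpha\to\infty$. The constructions concern selected initial conditions and exact orbits.

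## 1. Introduction

Umeno [1] observed that dynamical correlations can accelerate Monte Carlo integration. With a Chebyshev map and a random initial condition, the root mean square error falls from order $N^{-1/2}$ to order $N^{-1}$ when the correlations of the integrand sum to zero. This superefficiency has two restrictions. The integrand must be matched to the map, and the error is still only of order $1/N$.

Choosing the initial condition nearly removes the first restriction. Levin [2] constructed numbers $\theta$ for which $p^n\theta \bmod 1$ has discrepancy $O((\ln N)^2/N)$; see also [3]. The corresponding Chebyshev orbit has this error for every integrand of bounded variation. Equal weights cannot remove the second restriction, because the summands $B(X_n)-\langle B\rangle$ of a nonconstant continuous integrand do not tend to zero along an equidistributed orbit.

For quasiperiodic motion the remedy is a smooth window. Das and Yorke [4] proved that weighted averages of smooth functions along Diophantine rotations converge faster than every power of $N$, a property called *superconvergence*. Stretched exponential rates are obtained in [5, 6]. Numerically, chaotic orbits gain nothing from the window, and this contrast serves as a test for chaos [7]. To our knowledge, no equidistributed orbit of an expanding map was known to be superconvergent.

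We show that Chebyshev maps have many such orbits, and we determine their critical speed for polynomial integrands. For the window $\exp(-[t(1-t)]^{-a})$, the logarithm of the critical error has order $-N^\gamma$, where
$$\gamma=\frac{a}{2a+1}.$$
Here "critical" refers to the Hausdorff dimension of the set of initial conditions that attain the speed.

The construction borrows error feedback from sigma-delta quantization [8], and in particular Güntürk's extrapolation at quadratically spaced nodes [9]. The additional difficulties are that our only freedom is the choice of inverse branches of the map, and that for general smooth integrands nearly $N$ Fourier modes must be controlled together. The lower bound uses propagation of smallness for bounded analytic functions, as in Borwein, Erdélyi and Kós [10]. A related balance gives the exponent $1/3$ in trace reconstruction [11, 12].

Section 2 defines the algorithm, and Section 3 describes the feedback. Section 4 proves the speed limit. Section 5 attains it for polynomials of bounded degree, and Section 6 treats all smooth integrands with one orbit. Section 7 interprets the exponent, and Section 8 summarizes. Two estimates are derived in the appendices.

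## 2. Weighted Chaos-Based Algorithm

Fix integers $p_1,\dots,p_s\ge2$. Starting from $X_0=x\in[-1,1]^s$, iterate $X_{i,n+1}=T_{p_i}(X_{i,n})$, where $T_p(\cos t)=\cos pt$. For a real integrand $B$ put
$$\langle B\rangle=\int_{[-1,1]^s}B(x)\prod_{i=1}^s\frac{dx_i}{\pi\sqrt{1-x_i^2}}.$$
Fix $a>0$. Let $w(t)=\exp(-[t(1-t)]^{-a})$ on $(0,1)$, and $w=0$ elsewhere. For $N\ge2$ the error is
$$E_N(B,x)=\left|\frac{\sum_n w(n/N)B(X_n)}{\sum_n w(n/N)}-\langle B\rangle\right|.\tag{1}$$
The denominator lies between $cN$ and $N$. Throughout, $c$ and $C$ are positive constants depending only on $a$ and $s$, unless indicated otherwise. With $\beta=a/(a+1)$ we have
$$1/\gamma=2+1/a,\qquad (1-\gamma)\beta=\gamma,\qquad \gamma<\min(\beta,1/2).$$

For $0<t<1$ put $\tau=\min(t,1-t)$. On a complex disc of radius $c\tau$ about $t$ we have $|w|\le\exp(-\tau^{-a}/2)$. Cauchy's estimate, followed by maximization over $\tau$, gives for $m\ge1$
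$$|w^{(m)}(t)|\le m!\,(C/\tau)^m e^{-\tau^{-a}/2},\qquad \sup|w^{(m)}|\le(Cm^{1+1/a})^m.\tag{2}$$

Write $x_i=\cos2\pi\theta_i$ with $\theta\in\mathbb T^s=\mathbb R^s/\mathbb Z^s$. Put $P=\mathrm{diag}(p_i)$, $D=\det P$ and $\theta_n=P^n\theta$. Then $B(X_n)=\varphi(\theta_n)$ for a periodic function $\varphi$ with mean $\langle B\rangle$. The map $\theta\mapsto x$ is Lipschitz, and it is locally bi-Lipschitz outside a set of dimension $s-1$. Upper bounds on dimension, and lower bounds exceeding $s-1$, therefore pass from $\theta$ to $x$.

For $k\in\mathbb Z^s$ let
$$z_k(n)=e^{2\pi i k\cdot\theta_n},\qquad \|k\|=\prod_i\max(1,|k_i|).$$
Call $k$ *primitive* if $k\notin P\mathbb Z^s$. Every $k\ne0$ equals $P^jk'$ with $k'$ primitive and $j\le|k|_\infty$, and then
$$z_k(n)=z_{k'}(n+j).\tag{3}$$

**Lemma 1.** *Let $\theta$ be uniform among the $D^\ell$ preimages of a point under $P^\ell$. Let $k,k'$ be primitive and $0\le i,i'<\ell$. Then $z_k(i)$ has mean zero. It is orthogonal to $z_{k'}(i')$ if $i\ne i'$, and also if $i=i'$ and $0<|k-k'|_\infty<2^{\ell-i}$.*

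*Proof.* A character has mean zero on the preimages unless its frequency lies in $P^\ell\mathbb Z^s$. The vector $P^ik$ does not. If $i<i'$, neither does $P^i(k-P^{i'-i}k')$, since the vector in parentheses is primitive. In the last case $k-k'\notin P^{\ell-i}\mathbb Z^s$. ∎

We construct orbits backward. Divide the nonnegative integers into blocks $J_b=[n_b,n_{b+1})$ of nondecreasing lengths $\ell_b$, with $n_0=0$. Fix a horizon $H$ and draw $\theta_{n_H}$ uniformly from $\mathbb T^s$. For $b=H-1,\dots,0$, draw $\theta_{n_b}$ from the $D^{\ell_b}$ preimages of $\theta_{n_{b+1}}$, by a rule to be specified.

**Lemma 2.** *Suppose that each preimage always has conditional probability at most $\Lambda D^{-\ell_b}$. Let $G_H$ be decreasing closed sets such that the procedure with horizon $H$ gives $\theta\in G_H$ with probability at least $1/2$. Then*
$$\dim\bigcap_HG_H\ge s-\frac{\log_2\Lambda}{\lim_b\ell_b}.$$

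*Proof.* Let $\nu_H$ be the law of $\theta$ conditioned on $G_H$. A grid box with sides $p_i^{-n_b}$ prescribes the branch in each of the first $b$ blocks. For $H\ge b$ its $\nu_H$-measure is thus at most $2\Lambda^b$ times its volume.

For an open ball of radius $\varrho$, take the least $b$ with $2^{-n_b}\le\varrho$. The boxes meeting the ball have total volume at most $C\varrho^s$, so the ball has measure at most $C\Lambda^b\varrho^s$. Any weak limit of the $\nu_H$ inherits this bound and is supported on $\bigcap G_H$. Since $b/\log_2(1/\varrho)\to1/\lim\ell_b$, the mass distribution principle applies. ∎

## 3. Cancellation of Errors along an Orbit

An error made at time $n$ will be compensated at earlier times. Take positive integers $m,\lambda,v$ with $\lambda\le2v$, and define
$$\lambda_i=\lambda+vi^2,\qquad \eta_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}\qquad(0\le i,j<m).$$
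The sum $\sum_i\eta_if(n-\lambda_i)$ is the Lagrange extrapolation of $f$ to $n$. We call $\sum_i\eta_i\zeta^{\lambda_i}$ an *extrapolation polynomial of order $m$*. Appendix A shows that
$$|\eta_0-1|\le C\lambda/v,\qquad |\eta_i|\le C\lambda/(vi^2)\quad(i\ge1).\tag{4}$$

Fix a sufficiently small $c_0=c_0(a)\le1/4$, and put $C_0=c_0^{-1/\gamma}$. For $n\ge C_0V$ set
$$m_1=\lfloor c_0(n/V)^\gamma\rfloor,\qquad m_2=\lfloor c_0(n/V)^{1/2}\rfloor.$$
A *filter of scale $V$ for time $n$* is a sequence $h$ defined by
$$1-\sum_{l\ge1}h(l)\zeta^l=(1-Q_1(\zeta))(1-Q_2(\zeta)),\tag{5}$$
where $Q_1$ and $Q_2$ are averages of extrapolation polynomials with $v\le V$, of orders $m_1$ and $m_2$ respectively. We have $\sum|h(l)|\le C$. Since $\lambda_i\le2vm^2$, the filter is supported on $l\le n/2$. The first factor deals with times comparable to $N$, and the second with much earlier times.

Let $V\le U\le N$, $0\le j\le U$ and $f(t)=w((t-j)/N)$. Appendix A proves that
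$$\Big|f(n)-\sum_lh(l)f(n-l)\Big|\le C\exp\big(-c(N/U)^\gamma\big).\tag{6}$$

Now let $z(n)$, $n\ge0$, be a sequence with $|z(n)|\le1$. Declare finitely many times *active*, and give each active time $n$ a filter $h_n$ for that time. Define the *correction* $u$ and the *residual* $y$ by downward recursion:
$$u(n)=\sum_{\text{active }n'>n}h_{n'}(n'-n)\,y(n'),\qquad y(n)=\begin{cases}z(n)+u(n),&n\text{ active},\\0,&\text{otherwise}.\end{cases}\tag{7}$$

**Lemma 3.** *Suppose that $|u(n)|\le1$ at all active times. Among the times $n\le4N$, suppose that the active ones have scale at most $U$ and the inactive ones satisfy $n\le C_0U$. Then for $0\le j\le U$,*
$$\Big|\sum_nw(n/N)\,z(n+j)\Big|\le CN\exp\big(-c(N/U)^\gamma\big).$$

*Proof.* The claim is trivial for $U>N$. Otherwise, with $f$ as above, (7) gives the identity
$$\sum_nf(n)z(n)=\sum_{n\text{ active}}y(n)\Big[f(n)-\sum_lh_n(l)f(n-l)\Big]+\sum_{n\text{ inactive}}f(n)\,[z(n)+u(n)].$$
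Since $f$ vanishes beyond $2N$, only $n\le4N$ contribute to the first sum on the right, and (6) bounds it. In the second sum $f(n)\le\exp(-(N/C_0U)^a)$, while $\sum_{n\le2N}|u(n)|\le CN$. Finally, $a>\gamma$. ∎

To obtain fast convergence, it is therefore enough to choose inverse branches that keep the corrections bounded.

## 4. Limit on the Speed of Convergence

For a family $\mathcal B$ of integrands and $\alpha>0$, define the Hausdorff dimension
$$\Delta(\mathcal B,\alpha)=\dim\{x:\ E_N(B,x)=O(e^{-\alpha N^\gamma})\text{ for every }B\in\mathcal B\}.$$
The implied constant may depend on $x$ and $B$. The function $\Delta$ is nonincreasing in $\alpha$.

**Theorem 1 (Speed Limit).** *Suppose that $s=1$ and $\mathcal B$ contains a nonconstant polynomial, or that $s$ is arbitrary and $\mathcal B$ contains $x_1,\dots,x_s$. Then $\Delta(\mathcal B,\alpha)\to0$ as $\alpha\to\infty$.*

Nearby chaotic orbits separate abruptly. The proof rests on the fact that the window cannot hide an abrupt separation.

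**Lemma 4.** *For every $\varepsilon>0$ there are $\alpha_*$ and $M_*$ with the following property. Let $M\ge M_*$ be an integer and let $|d_n|\le\min(1,2^{n-M})$ for all $n\ge0$. If*
$$\Big|\sum_nw(n/N)d_n\Big|\le e^{-\alpha_*M^\gamma}\quad\text{for all integers }N\in[M/2,2M],$$
*then $|d_M|\le\varepsilon$.*

*Proof.* Otherwise there is a sequence of counterexamples with $M\to\infty$, $\alpha_*\to\infty$ and $|d_M|>\varepsilon$. Call a quantity *negligible* if, along this sequence, it is $O(e^{-AM^\gamma})$ for every fixed $A$.

Replace $d_n$ by zero outside $[M/2,2M]$, and put $W(N)=\sum_nw(n/N)d_n$. For $N\le2M$ the replacement changes the sum by at most $2^{1-M/2}$. Hence $W(N)$ is uniformly negligible for $N\le2M$, and it vanishes for $N\le M/2$. Define the entire function
$$F(\xi)=\sum_{M/2\le n\le 2M}d_n(M/n)^{\xi M}.$$

*A nonzero limit.* Let $0<\operatorname{Re}\xi\le1/4$ and $j\ge0$. The term with $n=M-j$ has modulus at most $2^{-j}e^{j/2}$, and the term with $n=M+j$ has modulus at most $e^{-j\operatorname{Re}\xi/2}$. Thus
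$$|F(\xi)|\le C/\operatorname{Re}\xi.\tag{8}$$
Pass to a subsequence on which $d_{M+j}\to d_j^*$ for every $j\in\mathbb Z$. By dominated convergence, $F$ tends in this strip to $F^*(\xi)=\sum_jd_j^*e^{-j\xi}$. This is a Laurent series in $e^{-\xi}$ with $d_0^*\ne0$, so $F^*$ is not identically zero.

*Smallness near the origin.* Put $\delta=M^{-\gamma}$, let $\xi\in[\delta/8,\delta/4]$, and set $q=\xi M\asymp M^{1-\gamma}$. We claim that
$$\Sigma=\sum_{N\ge1}\frac{W(N)}{N}\Big(\frac MN\Big)^q$$
is negligible, uniformly in $\xi$. The terms with $M\le N\le2M$ clearly are. For $M/2\le N<M$ we have $|W(N)|\le2^{N-M}$ and $(M/N)^q\le2^{(M-N)/2}$, so the product of these two is at most $|W(N)|^{1/2}$. The terms with $N>2M$ total at most $2M2^{-q}$, which is negligible because $1-\gamma>\gamma$. This proves the claim.

Appendix B shows that, uniformly in $q>0$,
$$\sum_{N\ge1}\frac{w(n/N)}{N}\Big(\frac nN\Big)^q=I(q)+O(e^{-cn^\beta}),\qquad I(q)=\int_0^1t^{q-1}w(t)\,dt.\tag{9}$$
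Since $\beta>\gamma$ and $\sum_n|d_n|(M/n)^q\le CM$, the difference $\Sigma-I(q)F(\xi)$ is negligible. Restricting the integral to $[1-2\tau,1-\tau]$ with $\tau=q^{-1/(a+1)}$ gives
$$I(q)\ge e^{-Cq^\beta}\ge e^{-CM^\gamma}.$$
Therefore $F$ is uniformly negligible on $[\delta/8,\delta/4]$.

*Propagation.* Put $G(\zeta)=(1-\zeta)^2F((1-\zeta)/8)$. On the unit disc $|1-\zeta|^2\le2\operatorname{Re}(1-\zeta)$, so (8) gives $|G|\le C$ there. Fix $A>0$ and let
$$m=\lceil A/\delta\rceil,\qquad \zeta_j=1-\delta-\frac{j\delta}{m},\qquad \Pi(\zeta)=\prod_{j=1}^m\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}.$$
The values $G(\zeta_j)$ are negligible. We have $|\Pi|=1$ on the unit circle and $|\Pi|\le(1-\delta)^m\le e^{-A}$ on $[0,1/2]$. Since $1-\zeta_i\zeta_j\le4\delta$,
$$|\Pi'(\zeta_j)|\ge\frac{(j-1)!\,(m-j)!}{(4m)^{m-1}}\ge(8e)^{-m}.$$
Apply the residue theorem to $G(\omega)/[\Pi(\omega)(\omega-\zeta)]$ on the unit circle. For $\zeta\in[0,1/2]$ it gives
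$$|G(\zeta)|\le e^{-A}\Big(C+4m(8e)^m\max_j|G(\zeta_j)|\Big).$$
The last term tends to zero as $M\to\infty$. Letting $A\to\infty$ afterward shows that $F^*$ vanishes on an interval, a contradiction. ∎

*Proof of Theorem 1.* First let $s=1$, $p=p_1$, and let $B$ have degree $K\ge1$. Scale $B$ so that $|\varphi(\theta)-\varphi(\theta')|\le\min(1,|\theta-\theta'|)$. The interval $[0,1]$ splits into at most $2K$ intervals on which $\varphi$ is strictly monotone. Given $m$, we can therefore choose $\varepsilon$ so that every set $\{|\varphi-\text{const}|\le\varepsilon\}$ meets at most $4K$ of the $p$-adic intervals of length $p^{-m}$.

Take $\alpha\ge2\alpha_*(\varepsilon)$. Let $\Theta_j$ be the set of $\theta\in[0,1)$ for which $E_N\le je^{-\alpha N^\gamma}$ for all $N\ge2$. Suppose that $\theta,\theta'\in\Theta_j$ lie in one $p$-adic interval of length $p^{-M}$. For $M$ large in terms of $j$, the sequence $d_n=\varphi(p^n\theta)-\varphi(p^n\theta')$ satisfies the hypotheses of Lemma 4. Hence $|d_M|\le\varepsilon$.

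It follows that $\Theta_j$ meets at most $4K$ of the $p$-adic subintervals of length $p^{-M-m}$ of that interval. Its upper box dimension is thus at most $\ln(4K)/(m\ln p)$. This bound does not depend on $j$, so it also bounds $\dim\bigcup_j\Theta_j$. As $m$ is arbitrary, the first case follows.

In dimension $s$, apply this argument to each coordinate. The initial conditions in question lie in a countable union of products of such sets, and upper box dimension is subadditive under products. ∎

## 5. Superconvergence: A Case of Bounded Degree

**Theorem 2 (Attainment of the Limit).** *Let $\mathcal B_K$ consist of the polynomials of degree at most $K\ge1$ in each variable. Then $\Delta(\mathcal B_K,\alpha)\to s$ as $\alpha\to0$.*

*Proof.* Let $\mathcal K$ be the set of primitive $k$ with $|k|_\infty\le K$, and put $d=|\mathcal K|^{1/2}$. Regard $z(n)=(z_k(n))_{k\in\mathcal K}$ as a vector of length $d$ in the real Euclidean space of vectors $\omega$ with $\omega_{-k}=\overline{\omega_k}$. Use blocks of a fixed length $\ell$ with $2^\ell>2K$.

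*Available branches.* Let $Z=\sum_{n\in J_b}z(n)$, let $\omega$ be a unit vector, and put $Y=\langle Z,\omega\rangle$. For a uniformly chosen preimage, Lemma 1 gives
$$\mathbb EY=0,\qquad \mathbb E\big[Y\langle z(n_b),\omega\rangle\big]=1.$$
Thus $\mathbb E|Y|\ge1/d$, and the negative part of $Y$ has mean at least $1/(2d)$. Since $|Y|\le d\ell$, at least a fraction $1/(4d^2\ell)$ of the preimages satisfy $Y\le-1/(4d)$.

*The filters.* Take large integers $L\ge\ell$ and $R$. In both factors of (5), average over the pairs
$$(\lambda,v)=(\sigma,R\sigma),\qquad L\le\sigma<2L.$$
The scale is $V=2LR$. The active times are those in blocks with $n_b\ge C_0V$ and $b<H$. Define $u$ and $y$ coordinatewise by (7). All lags are at least $\ell$, so the corrections in a block are known before its branch is chosen.

Put $Q_0=L^{-1}\sum_\sigma\zeta^\sigma$. By (4), each $h_n$ equals the coefficient sequence of $2Q_0-Q_0^2$ plus a remainder. The remainders are dominated termwise by a single sequence, independent of $n$, whose sum is at most $C/R$.

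*The rule.* Let $S_b=\sum_{n\ge n_b}y(n)$, so that $S_H=0$. In an active block, choose uniformly among the preimages with
$$\langle Z,S_{b+1}\rangle\le-|S_{b+1}|/(4d).$$
In an inactive block, choose uniformly among all preimages. We show by downward induction over the active blocks that
$$|u(n)|\le\frac1{8d\ell}\quad(n\in J_b),\qquad |S_b|\le18d^3\ell^2.\tag{10}$$

Assume (10) for the later blocks. There $|y|\le2d$, and the sum of $y$ over any interval has norm at most $\Gamma=40d^3\ell^2$. Now $Q_0$ averages over an interval of length $L$, and $Q_0^2$ averages such averages. Hence for $n\in J_b$,
$$|u(n)|\le3\Gamma/L+Cd/R.$$
This gives the first bound in (10) once $L$ and $R$ are large in terms of $d$ and $\ell$.

The increment $S_b-S_{b+1}$ then has norm at most $2d\ell$, and its inner product with $S_{b+1}$ is at most $-|S_{b+1}|/(8d)$. Consequently
$$|S_b|^2\le|S_{b+1}|^2-|S_{b+1}|/(4d)+4d^2\ell^2.$$
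The norm cannot increase when $|S_{b+1}|\ge16d^3\ell^2$, and otherwise it increases by at most $2d\ell$. This completes the induction.

Apply (3) and Lemma 3 with $U=\max(2V,K)$. For $0<|k|_\infty\le K$ and $4N<n_H$ we obtain
$$\Big|\sum_nw(n/N)z_k(n)\Big|\le CNe^{-\alpha N^\gamma},\qquad\alpha=cU^{-\gamma}.$$
These are closed conditions on $\theta$, with constants independent of $H$. They cover all nonzero frequencies of the integrands in $\mathcal B_K$. Lemma 2 gives, for large $\ell$,
$$\Delta(\mathcal B_K,\alpha)\ge s-\frac{\log_2(4d^2\ell)}{\ell}.$$
Letting $\ell\to\infty$ proves the theorem. ∎

## 6. Superconvergence: A Case of All Smooth Integrands

The orbits of Section 5 need not be equidistributed. At the cost of logarithms, one orbit can serve all integrands. Let $\|B\|_r$ be the largest supremum norm of the derivatives of $B$ of order at most $r$ in each variable, all assumed continuous.

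**Theorem 3 (Universal Initial Conditions).** *There is a set of initial conditions of Hausdorff dimension $s$ on which, for all $k\ne0$ and $N\ge2$,*
$$\Big|\sum_nw(n/N)z_k(n)\Big|\le CN\exp\left[-c\left(\frac{N}{\|k\|(\ln N)^{s+5}}\right)^{\gamma}\right].\tag{11}$$
*Every $x$ in this set has an equidistributed orbit and the following properties.*

1. *For every polynomial $B$, there is $c_B>0$ such that $E_N(B,x)=O\big(\exp[-c_BN^\gamma/(\ln N)^{(s+5)\gamma}]\big)$.*
2. *For every integer $r\ge1$, we have $E_N(B,x)\le C_r\|B\|_rN^{-r}(\ln N)^{r(s+5+2/\gamma)+s-1}$.*

*In particular, the error decreases faster than every power of $N$ for every $C^\infty$ integrand.*

*Proof.* We now choose branches at random, with a bias that makes each residual have conditional mean zero.

*Blocks.* Fix a large power of two $\ell_*\ge128$. Let $\ell(n)$ be the least power of two $\ell\ge\ell_*$ with $n<2^{\ell/8}$. The range on which $\ell(n)=\ell$ has endpoints divisible by $\ell$, and we cut it into blocks of length $\ell$. Note that $\ell(2n)\le2\ell(n)$ and $\ell(n)=O(\ln n)$.

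*Filters.* Let $k$ be primitive, $n\in J_b$ and $\ell=\ell_b$. Put
$$L=\|k\|\ell^{s+4},\qquad V=2L\ell.$$
The time $n$ is active for $k$ if $n_b\ge C_0V$ and $b<H$. Let $\mathcal K_b$ be the set of frequencies active in $J_b$. It is finite and symmetric, and its members satisfy $|k-k'|_\infty<2^{\ell/8}$.

Set $\kappa=0$ if $n\bmod(\ell/2)<3\ell/8$, and $\kappa=\ell/8$ otherwise. Define $h_{k,n}$ by averaging, in both factors of (5), over
$$(\lambda,v)=(\kappa+\sigma\ell,\ \sigma\ell),\qquad L\le\sigma<2L.$$
Define $u_k$ and $y_k$ by (7).

Every lag $l$ is at least $\ell$ and is congruent to $\kappa$ or $2\kappa$ modulo $\ell$. Hence $n-l$ lies in an earlier block, of length $\ell$ or $\ell/2$, and $(n-l)\bmod(\ell/2)<3\ell/8$. It follows that in every block
$$u_k(n)\ne0,\ n\in J_b\quad\Longrightarrow\quad n_{b+1}-n>\ell_b/8.\tag{12}$$

By (4), both $Q_1$ and $Q_2$ are dominated coefficientwise by
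$$Q^*(\zeta)=\frac CL\sum_{\sigma=L}^{2L-1}\sum_{i\ge0}\frac{\zeta^{\kappa+\sigma\ell(1+i^2)}}{1+i^2}.$$
For fixed $i$, different $\sigma$ give different exponents. Thus $h_{k,n}$ is dominated by the coefficients of $2Q^*+(Q^*)^2$, a sequence that depends only on $k,\ell,\kappa$ and has
$$\text{sum}\le C,\qquad\text{maximum}\le C/L.\tag{13}$$

*The rule.* For $n\in J_b$ define the real trigonometric polynomial
$$\Phi_n(\psi)=\sum_{k\in\mathcal K_b}u_k(n)e^{-2\pi ik\cdot\psi}.$$
It is determined by the later blocks. If $\sup|\Phi_n|\le1/\ell_b$ for all $n\in J_b$, choose the preimage $\psi$ with probability
$$D^{-\ell_b}\Big(1-\sum_{n\in J_b}\Phi_n(P^{n-n_b}\psi)\Big).$$
These numbers lie in $[0,2D^{-\ell_b}]$. By Lemma 1 and (12), they sum to one and give
$$\mathbb E[z_k(n)\mid\theta_{n_{b+1}}]=-u_k(n)\qquad(k\in\mathcal K_b,\ n\in J_b).\tag{14}$$
If the bound on some $\Phi_n$ is violated, declare failure. In this block and all earlier ones, then choose preimages uniformly and set the residuals to zero.

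*Probability of failure.* Fix $n$ and $\psi$, and write $\ell=\ell(n)$. By (7),
$$\Phi_n(\psi)=\sum_bM_b,\qquad M_b=\sum_{n'\in J_b}\sum_k g_{k,n'}\,y_k(n').$$
Here $g_{k,n'}=h_{k,n'}(n'-n)e^{-2\pi ik\cdot\psi}$ if both $n$ and $n'$ are active for $k$, and $g_{k,n'}=0$ otherwise. These coefficients are deterministic.

Only $n<n'\le2n$ contribute, so at most four dominating sequences (13) occur for each $k$. Since $\sum_{\|k\|<2^\ell}\|k\|^{-1}\le C\ell^s$ and $|y_k|\le2$, we obtain
$$\sum_{k,n'}|g_{k,n'}|^2\le C\ell^{-4},\qquad |M_b|\le C\ell^{-3}.$$

Before failure, (14) says that $M_b$ is the real variable $Y_b=\sum_{n'\in J_b}\sum_kg_{k,n'}z_k(n')$ minus its conditional mean given $\theta_{n_{b+1}}$. From failure on, $M_b=0$. To estimate the variance we condition two blocks away. Given $\theta_{n_{b+2}}$, the law of $\theta_{n_b}$ is at most four times the uniform law on the preimages. Under that uniform law, Lemma 1 makes all the terms of $Y_b$ orthogonal. Therefore
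$$\mathbb E[M_b\mid\theta_{n_{b+2}}]=0,\qquad \mathbb E[M_b^2\mid\theta_{n_{b+2}}]\le4\sum_{n'\in J_b}\sum_k|g_{k,n'}|^2.$$

Freedman's inequality [13] concerns martingale differences bounded by $A$ whose conditional variances total at most $v$. It states that their sum exceeds $t$ in modulus with probability at most $2\exp(-t^2/(2v+2At))$. Apply it with $t=1/(4\ell)$ to the even blocks and to the odd blocks, in decreasing order. This gives
$$\Pr\{|\Phi_n(\psi)|>1/(2\ell)\}\le4e^{-c\ell^2}.$$

By Bernstein's inequality, $\sup|\Phi_n|$ is at most twice the maximum over a fixed grid of $C2^{s\ell}$ points. Fewer than $2^\ell$ times have $\ell(n)=\ell$. The probability of failure is thus at most
$$\sum_{\ell\ge\ell_*}C2^{(s+1)\ell}e^{-c\ell^2}.$$
The constants do not depend on $\ell_*$ or $H$, so this is below $1/2$ for large $\ell_*$.

*Proof of (11).* Without failure, $|u_k(n)|\le\sup|\Phi_n|\le1$ at active times. An inactive time $n<n_H$ satisfies $n\le2C_0V$. Equation (3) and Lemma 3, with $U=C\|k\|(\ln N)^{s+5}$, give (11) whenever $4N<n_H$. Lemma 2, with $\Lambda=2$ and $\ell_b\to\infty$, gives dimension $s$.

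*Equidistribution.* Fix a primitive $k$. Let $f$ be a smooth function supported in $[t_0,1]$, where $t_0>0$. Appendix A shows that for the function $f(\cdot/N)$ the left side of (6) is $O(V\ln N/N^{1/2})$. For large $N$ no inactive time lies in $[t_0N,N]$. The identity in Lemma 3 therefore gives
$$\sum_nf(n/N)z_k(n)=O\big(N^{1/2}(\ln N)^{s+6}\big)\qquad(4N<n_H),$$
with a constant depending on $f$ and $k$ but not on $H$. We include these closed conditions in the sets $G_H$. Approximating the indicator of $[0,1]$ by such $f$ gives $\sum_{n<N}z_k(n)=o(N)$. Equation (3) and Weyl's criterion then give equidistribution.

*Error bounds.* Property 1 follows at once from (11). For property 2 use the tensor product decomposition by de la Vallée Poussin means [14]:
$$\varphi=\sum_{l\in\mathbb N_0^s}\varphi_l,\qquad \sup|\varphi_l|\le C_r\|B\|_r2^{-r|l|_1},$$
where $\varphi_l$ has frequencies $|k_i|\le2^{l_i+1}$. Put $K_N=N/(\ln N)^{s+5+2/\gamma}$.

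If $2^{|l|_1}\le K_N$, then $\varphi_l$ has $O(N)$ frequencies, and by (11) each is integrated with error at most $Ce^{-c(\ln N)^2}$. Since the weights in (1) are nonnegative, the remaining pieces contribute at most
$$2\sum_{2^{|l|_1}>K_N}\sup|\varphi_l|\le C_r\|B\|_rK_N^{-r}(\ln N)^{s-1}.\qquad∎$$

The exponent $r$ is optimal, by the classical argument of Bakhvalov [15]. Given any $N$ nodes, divide the $x_1$-axis into $2N$ equal intervals and put a bump of height $c_rN^{-r}$ on each interval free of nodes. The resulting integrand has $\|B\|_r\le1$, vanishes at every node, and has integral of order $N^{-r}$.

## 7. Physical Meaning of the Exponent

The following count is an interpretation and is not used in the proofs. At precision $e^{-A}$, windows of length about $N$ detect about $A^{1/\beta}$ slow temporal modes. Fixing each of them to $A$ digits requires about $A^{1+1/\beta}=A^{1/\gamma}$ digits. A chaotic map supplies a number of free digits proportional to $N$. Supply and demand balance at $A\asymp N^\gamma$.

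An irrational rotation has no such cost, since a mean-zero trigonometric polynomial observed along it contains no slow modes. Poisson summation and (2) give it the error $O(\exp(-cN^\beta))$, with $c$ depending on the rotation and the polynomial. For the usual window $a=1$, the two exponents are $1/3$ and $1/2$.

Theorem 3 shows that superconvergence, even for every smooth observable, does not certify regular motion. Theorem 1 shows that a stretched exponential rate with exponent above $\gamma$ for the coordinate functions does exclude all Chebyshev orbits outside a set of dimension zero.

## 8. Summary and conclusions

With a selected initial condition and a fixed window, Chebyshev maps give quadrature rules with the optimal power of $N$ for every integer mixed smoothness. No matching of the map to the integrand is needed. For polynomials of bounded degree, Theorems 1 and 2 determine the critical speed up to the constant in the exponent. By Theorems 1 and 3, the initial conditions giving error $O(\exp(-N^{\gamma'}))$ for all polynomials have dimension $s$ when $0<\gamma'<\gamma$, and dimension $0$ when $\gamma'>\gamma$. Table 1 compares the rates.

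We have not optimized the logarithms in Theorem 3. Theorem 1 bounds a dimension, and it leaves open whether an individual equidistributed orbit can pass the limit. Following one of our orbits for $N$ steps requires a number of digits of the initial condition proportional to $N$.

## Appendix A. Derivation of Eqs. (4) and (6)

We have $\eta_0=\prod_{j=1}^{m-1}(1+\lambda/(vj^2))$, so $1\le\eta_0\le e^{2\lambda/v}$. For $i\ge1$,
$$\prod_{0\le j<m,\ j\ne i}|j^2-i^2|=\tfrac12(m-1-i)!\,(m-1+i)!\ge\tfrac12\big((m-1)!\big)^2.$$
Hence $|\eta_i|\le2\eta_0\lambda/\lambda_i$. As $\lambda\le2v$, this proves (4).

The Lagrange remainder of order $m$ is at most $(\prod_i\lambda_i)\sup|f^{(m)}|/m!$. The two factors in (5) commute, and each has coefficients with bounded absolute sum. For either $m=m_1$ or $m=m_2$, the left side of (6) is therefore at most
$$C\,\frac{(2Vm^2)^m}{m!}\sup_{[n/2,n]}|f^{(m)}|.\tag{15}$$
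There are three cases.

*If $n\le4U$,* every value of $f$ involved is at most $\exp(-(N/4U)^a)$, which suffices.

*If $4U<n\le N/2$,* the argument of $w$ lies in $[n/4N,n/N]$. Take $m=m_2$. By the first bound in (2) and the smallness of $c_0$, expression (15) is at most
$$C(CVm^2/n)^me^{-c(N/n)^a}\le C\exp\big(-c(n/U)^{1/2}-c(N/n)^a\big).$$
Since $1/\gamma=2+1/a$, one of $(n/U)^{1/2}$ and $(N/n)^a$ is at least $(N/U)^\gamma$.

*If $n>N/2$,* we may assume $n\le4N$, since otherwise $f$ vanishes on $[n/2,n]$. Take $m=m_1$. By the second bound in (2), expression (15) is at most
$$C(CVm^{2+1/a}/N)^m\le Ce^{-m_1},\qquad m_1\ge c(N/U)^\gamma.$$
This proves (6).

Section 6 also uses a cruder bound. The coefficients of $1-Q_2$ sum to zero, and (4) gives $\sum_i|\eta_i|\lambda_i\le CVm_2$. So if $f$ has Lipschitz constant $O(1/N)$ and $n\le4N$, the left side of (6) is $O(Vm_2/N)=O(V/N^{1/2})$.

## Appendix B. Derivation of Eq. (9)

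Let $g(t)=t^{-q-1}w(1/t)$ for $t>1$, and $g(t)=0$ otherwise. The left side of (9) is $n^{-1}\sum_Ng(N/n)$, and $\int g=I(q)$.

We have $w(1/t)=\exp(-[t^2/(t-1)]^a)$. On a complex disc of radius $c(t-1)$ about $t$, the factor $\zeta^{-q-1}$ has modulus at most one. Cauchy's estimate gives, uniformly in $q>0$,
$$|g^{(m)}(t)|\le m!\Big(\frac{C}{t-1}\Big)^m\exp\big(-c(t-1)^{-a}-ct^a\big).$$
Thus $\int|g^{(m)}|\le(Cm^{1+1/a})^m$. By Poisson summation, for $m\ge2$ the Riemann sum differs from the integral by at most $C(Cm^{1+1/a}/n)^m$. Taking $m=\max(2,\lfloor cn^\beta\rfloor)$ with $c$ small proves (9).

## References

[1] K. Umeno, Chaotic Monte Carlo computation: a dynamical effect of random-number generations, arXiv:chao-dyn/9812013.

[2] M. B. Levin, On the discrepancy estimate of normal numbers, *Acta Arith.* 88 (1999), 99–111.

[3] R. Hofer and G. Larcher, The exact order of discrepancy for Levin's normal number in base 2, arXiv:2205.01566.

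[4] S. Das and J. A. Yorke, Super convergence of ergodic averages for quasiperiodic orbits, *Nonlinearity* 31 (2018), 491–501.

[5] Z. Tong and Y. Li, Exponential convergence of weighted Birkhoff average, arXiv:2205.09496.

[6] Z. Tong, Exponential convergence can happen in weighted Birkhoff averages via quasi-periodicity with arbitrary nonresonance and low regularity, arXiv:2607.21950.

[7] E. Sander and J. D. Meiss, Birkhoff averages and rotational invariant circles for area-preserving maps, *Physica D* 411 (2020), 132569.

[8] I. Daubechies and R. DeVore, Approximating a bandlimited function using very coarsely quantized data, *Ann. of Math.* 158 (2003), 679–710.

[9] C. S. Güntürk, One-bit sigma-delta quantization with exponential accuracy, *Comm. Pure Appl. Math.* 56 (2003), 1608–1630.

[10] P. Borwein, T. Erdélyi and G. Kós, Littlewood-type problems on [0,1], *Proc. London Math. Soc.* 79 (1999), 22–46.

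[11] F. Nazarov and Y. Peres, Trace reconstruction with $\exp(O(n^{1/3}))$ samples, *Proc. STOC* (2017).

[12] A. De, R. O'Donnell and R. A. Servedio, Optimal mean-based algorithms for trace reconstruction, *Proc. STOC* (2017).

[13] D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.* 3 (1975), 100–118.

[14] D. Dũng, V. Temlyakov and T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, 2018.

[15] N. S. Bakhvalov, On the approximate calculation of multiple integrals (1959), English translation in *J. Complexity* 31 (2015), 502–516.

**Table 1: Upper bounds on the error, with the window $a=1$**

| Orbit | Weights | Integrands | Error |
|---|---|---|---|
| Chebyshev, random start [1] | equal | polynomial | $N^{-1/2}$ (r.m.s.) |
| Chebyshev, random start [1] | equal | superefficient | $N^{-1}$ (r.m.s.) |
| Chebyshev, $s=1$, start from [2] | equal | bounded variation | $(\ln N)^2/N$ |
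| Chebyshev, Theorem 3 | window | mixed smoothness $r$ | $N^{-r}(\ln N)^{O_{r,s}(1)}$ |
| Chebyshev, Theorem 3 | window | all polynomials | $\exp(-N^{1/3-o(1)})$ |
| Chebyshev, Theorem 2 | window | degree at most $K$ | $\exp(-\alpha N^{1/3})$, $\alpha$ small |
| Irrational rotation | window | trigonometric polynomials | $\exp(-cN^{1/2})$ |
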